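\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rmd}{\mathrm d}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{Optimal Bounds for Frozen Latent Reuse in Diffusion Models}
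\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion model whose latent space was frozen on a source distribution has an irreducible score error on a shifted target. Yu and Yu bounded this error from below using principal angles and ambient noise, and gave an upper bound that diverges as an angle approaches $\pi/2$. We determine the best possible lower bound. For every frozen subspace, noise level and time window, the infimum of the error over latent laws with given mean and covariance is a log-determinant expression. It has a closed form when the covariance is diagonal in the principal directions. We also prove an upper bound that needs only second moments, and show that it is attained per dimension in the high-dimensional limit. Both results extend to networks with a retrained skip connection, where the ambient-dimension term disappears and the cost of misalignment remains. For a curved frozen latent space, modeled as an arbitrary closed set, we identify both terms of the error that diverge as the early-stopping time tends to zero.
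\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion models generate data by following a learned score backward in time~\cite{song}. Large models usually learn this score in the coordinates of a pretrained autoencoder~\cite{rombach}, and one autoencoder often serves many datasets. Yu and Yu~\cite{yuyu} formalized the cost of this practice with the encoder--decoder score networks of~\cite{chen}. Their main theorem shows that a frozen projector leaves a target score error that no downstream network can remove.

That theorem counts the part of the score that the decoder cannot output. It drops the information destroyed by the encoder, and it weights every missed direction by the smallest eigenvalue of a moment matrix. The accompanying upper bound requires Lipschitz scores and light tails, and grows like the squared tangents of the principal angles. This leaves a question open: \emph{given the geometry and the first two moments of the target, how small and how large can the error of frozen reuse be?}

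Several works bound related errors. Jing et al.~\cite{jing} use an orthogonal Fisher divergence to measure the cost of restricting a diffusion to a subspace. Lee, Braun and Imaizumi~\cite{lee} give a spectral lower bound for bottleneck denoisers at one noise level, and upper bounds quadratic in the subspace error for two manifold models. Luo et al.~\cite{luo} show that a Wasserstein shift of size $\varepsilon$ costs order $\varepsilon^2/(t_0(T-t_0))$ in the worst case. Their comparison principle also gives an upper bound for frozen reuse, which we discuss in Section~\ref{sec:upper}. These results do not identify the extreme values of the error.

Our tools come from information theory. The I--MMSE identity~\cite{gsv}, and its version for matrix signal-to-noise ratios~\cite{rpd}, turn integrated denoising errors into mutual informations. Such arguments are established in the study of diffusion models~\cite{kong,abc,gu}. Here they lead to a signed sum of four mutual informations, whose channels are only partially ordered. Maximizing this sum is a problem of the type studied by Liu and Viswanath~\cite{lv} for two terms. We solve it by proving a subadditivity property and applying the doubling method of Geng and Nair~\cite{gn}. Our contributions are the following.
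\begin{itemize}
\item \textbf{The optimal lower bound.} Theorem~\ref{thm:lower} gives the exact infimum of the error under mean and covariance constraints, with or without retraining the skip connection. Corollary~\ref{cor:angles} expresses it through principal angles. Proposition~\ref{prop:pointwise} strengthens the bound of~\cite{yuyu} for each individual law, with equality for Gaussian laws.
\item \textbf{An asymptotically optimal upper bound.} Theorem~\ref{thm:upper} needs no smoothness, tail or rank assumption. It determines the supremum of the integrated error to within $14\sqrt d$, where $d$ is the target dimension.
\item \textbf{Curved latent spaces and mixtures.} Theorem~\ref{thm:curved} treats nonlinear frozen latent spaces, a direction proposed in~\cite[Section~4]{yuyu}. Corollary~\ref{cor:mixed} identifies a nearly optimal shared projector for mixed training.
\end{itemize}

\noindent\textbf{Notation.} We write $\preceq$ for the positive semidefinite order and $S_1\oplus S_2$ for a block-diagonal matrix. If $U$ has orthonormal columns, then $P_U=UU^\top$ and $P_U^\perp=I-P_U$. The letter $\xi$ denotes a standard Gaussian vector, independent of the signal to which it is added. The set of laws on $\R^d$ with mean $m$ and covariance $\Sigma$ is $\cP(m,\Sigma)$. Logarithms are natural.

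\section{Preliminaries}

\subsection{Diffusion Models}

\noindent\textbf{Framework.} Under the Ornstein--Uhlenbeck process, $X_t\mid X_0\sim\cN(\alpha(t)X_0,h(t)I_D)$, where $\alpha(t)=e^{-t/2}$ and $h(t)=1-e^{-t}$. Let $p_t$ be the density of $X_t$.

\noindent\textbf{Score Matching.} Fix $0<t_0<T<\infty$. The risk of a score model $s$ is
\[
\mathcal L(s):=\frac1{T-t_0}\int_{t_0}^T\E\|s(X_t,t)-\nabla\log p_t(X_t)\|^2\,\rmd t .
\]

\subsection{Source-target Setting}

The source enters only through a frozen matrix $V\in\R^{D\times k}$ with orthonormal columns, where $k<D$. Complete it to an orthogonal matrix $[V,V_\perp]$.

\begin{assumption}\label{asm}
The target is $X_0=Az+\sigma\xi$, where $A\in\R^{D\times d}$ has orthonormal columns, $\sigma\geqslant0$, and $z\sim\mu\in\cP(m,\Sigma)$.
\end{assumption}

Our $(V,k,A,d,\sigma)$ are $(V_1,d_1,A_2,d_2,\sigma_2)$ in~\cite{yuyu}. The choice $A=I_D$, $\sigma=0$ is allowed, so every target with a finite second moment is covered. The geometry is described by
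\[
C:=A^\top P_VA,\qquad 0\preceq C\preceq I_d .
\]
Its eigenvalues are $\cos^2\theta_1,\dots,\cos^2\theta_d$. Here the $\theta_j$ are the principal angles between $\col(V)$ and $\col(A)$, padded with $\pi/2$ if $d>k$.

We consider two classes of measurable score models:
\begin{align*}
\cS_{\rm str}(V)&:=\bigl\{s(x,t)=\bigl(Vf(V^\top x,t)-x\bigr)/h(t)\bigr\},\\
\cS_{\rm aff}(V)&:=\bigl\{s(x,t)=Vf(V^\top x,t)+V_\perp(L_tV_\perp^\top x+c_t)\bigr\},
\end{align*}
where the map $f$, the matrices $L_t$ and the vectors $c_t$ are arbitrary. The first is the structural class of~\cite{yuyu}. The second also retrains the skip connection on the discarded coordinates, and it reduces to the first when $L_t=-I/h(t)$ and $c_t=0$. For $\star\in\{{\rm str},{\rm aff}\}$, put
\[
\cB_\star(V):=\inf_{s\in\cS_\star(V)}\mathcal L(s).
\]
A lower bound on either quantity applies to all the frozen ReLU networks of~\cite{yuyu}.

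Let $\tilde h(t):=\alpha^2(t)\sigma^2+h(t)$ and $\lambda(t):=\alpha^2(t)/\tilde h(t)=1/(e^t-1+\sigma^2)$. The time window enters through
\[
a:=\lambda(t_0),\qquad b:=\lambda(T),\qquad
\kappa:=\int_{t_0}^T\frac{\alpha^2}{h^2}\,\rmd t=\frac1{e^{t_0}-1}-\frac1{e^T-1},\qquad
\nu:=\int_{t_0}^T\frac{\sigma^4\alpha^4}{h^2\tilde h}\,\rmd t .
\]
Note that $a>b>0$. For $S\succeq0$, define
\[
\cI_\mu(S):=2\,I(z;S^{1/2}z+\xi),\qquad \cG_\Gamma(S):=\cI_{\cN(0,\Gamma)}(S)=\log\det(I+S\Gamma),
\]
where $I(\cdot\,;\cdot)$ is mutual information. Set
\[
\Phi_C(\mu):=\cI_\mu(aI)-\cI_\mu(aC)-\cI_\mu(bI)+\cI_\mu(bC).
\]

\begin{lemma}[Exact risk]\label{lem:exact}
Under Assumption~\ref{asm}, $(T-t_0)\cB_\star(V)=\cR_\star-\Phi_C(\mu)$ for $\star\in\{{\rm str},{\rm aff}\}$, where
\begin{align*}
\cR_{\rm str}&:=\kappa\Tr\bigl((I-C)(\Sigma+mm^\top)\bigr)+(D-k)\nu,\\
\cR_{\rm aff}&:=\cG_\Sigma(a(I-C))-\cG_\Sigma(b(I-C)).
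\end{align*}
\end{lemma}

The term $\cR_\star$ depends on $\mu$ only through $m$ and $\Sigma$. It remains to find the range of $\Phi_C$.

\section{Main Results}

Sections~\ref{sec:lower} and~\ref{sec:upper} determine the two ends of this range. Section~\ref{sec:curved} replaces the frozen subspace by a curved set, and Section~\ref{sec:mixed} treats mixed training. All proofs are in the appendix.

\subsection{Optimal Irreducible Error under Frozen Reuse}\label{sec:lower}

Let $p_t^{\rm LD}$ be the density of $A^\top X_t$, let $g(y,t):=h(t)\nabla\log p_t^{\rm LD}(y)+y$, and let $M_g(t)$ be the second-moment matrix of $g(A^\top X_t,t)$. In our notation, \cite[Theorem~2]{yuyu} states that
\begin{equation}\label{eq:old}
(T-t_0)\cB_{\rm str}(V)\geqslant\Tr(I-C)\int_{t_0}^T\frac{\lambda_{\min}(M_g(t))}{h^2(t)}\,\rmd t+\bigl(D-k-\Tr(I-C)\bigr)\nu .
\end{equation}
Our main result gives the exact infimum of the left side.

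\begin{theorem}\label{thm:lower}
Fix $V,A,\sigma,t_0,T,m$ and $\Sigma\succeq0$. For $\star\in\{{\rm str},{\rm aff}\}$,
\[
\inf_{\mu\in\cP(m,\Sigma)}(T-t_0)\cB_\star(V)
=\cR_\star-\max_{0\preceq\Gamma\preceq\Sigma}\ \log\frac{\det(I+a\Gamma)\,\det(I+bC\Gamma)}{\det(I+aC\Gamma)\,\det(I+b\Gamma)} .
\]
The infimum is approached by mixtures of two Gaussian laws with mean $m$. If $\Gamma=\Sigma$ is a maximizer, it is attained by $\cN(m,\Sigma)$.
\end{theorem}

The matrices $C$ and $\Sigma$ need not commute, and either may be singular. The next result bounds the maximum explicitly, and evaluates it when they commute.

\begin{corollary}[Principal-angle form]\label{cor:angles}
Work in an orthonormal basis in which $C=\operatorname{diag}(\cos^2\theta_j)$. Put $v_j:=\min\{\Sigma_{jj},\,1/(\sqrt{ab}\cos\theta_j)\}$, with $1/0=\infty$. Under Assumption~\ref{asm},
\begin{equation}\label{eq:angles}
(T-t_0)\cB_\star(V)\geqslant\cR_\star-\sum_{j=1}^d\log\left(1+\frac{(a-b)\,v_j\sin^2\theta_j}{(1+av_j\cos^2\theta_j)(1+bv_j)}\right).
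\end{equation}
If $\Sigma$ is diagonal in this basis, the right side is the infimum over $\cP(m,\Sigma)$. In that case, $\cN(m,\Sigma)$ attains it if and only if $\Sigma_{jj}\sqrt{ab}\cos\theta_j\leqslant1$ for every $j$ with $\theta_j>0$.
\end{corollary}

In the diagonal case, the Gaussian is therefore the easiest target when $T$ is large enough, and it loses this property at an explicit threshold.

To compare with~\eqref{eq:old}, take $\mu=\cN(0,\Sigma)$, multiply by $t_0$, and let $t_0\to0$. The right sides of~\eqref{eq:old} and of~\eqref{eq:angles} with $\star={\rm str}$ tend respectively to
\[
\lambda_{\min}(\Sigma)\sum_j\sin^2\theta_j+\sigma^2(D-k)
\qquad\text{and}\qquad
\sum_j\Sigma_{jj}\sin^2\theta_j+\sigma^2(D-k).
\]
These limits agree for isotropic $\Sigma$, but their ratio is unbounded in general.

The case $\star={\rm aff}$ separates the two failure mechanisms of~\cite{yuyu}. Since $\cR_{\rm aff}$ does not involve $D$, retraining the skip connection removes the ambient term $(D-k)\nu$. Misalignment still has a cost. The $j$th summand in~\eqref{eq:angles} is at most $\min\{\log(a/b),-\log\cos^2\theta_j\}$. If $\Sigma\succ0$, then $\cR_{\rm aff}=\operatorname{rank}(I-C)\log a+O(1)$ as $t_0+\sigma^2\to0$ with $T$ fixed. Hence
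\[
(T-t_0)\cB_{\rm aff}(V)\geqslant\#\{j:0<\theta_j<\pi/2\}\,\log\frac1{t_0+\sigma^2}-O(1),
\]
uniformly over $\cP(m,\Sigma)$.

The bound~\eqref{eq:old} uses the score of the particular target, which carries more information than its first two moments. With access to that score, we can improve~\eqref{eq:old} for each law. Let $J_t:=\E[\nabla\log p_t(X_t)\nabla\log p_t(X_t)^\top]$.

\begin{proposition}\label{prop:pointwise}
Under Assumption~\ref{asm},
\begin{align*}
(T-t_0)\cB_{\rm str}(V)\geqslant{}&\int_{t_0}^T\frac{\Tr((I-C)M_g(t))}{h^2(t)}\,\rmd t+\bigl(D-k-\Tr(I-C)\bigr)\nu\\
&+\int_{t_0}^T\bigl\|(V_\perp^\top J_tV_\perp)^{-1/2}V_\perp^\top J_tV\bigr\|_F^2\,\rmd t .
\end{align*}
The right side is at least that of~\eqref{eq:old}. The displayed inequality is an equality for every Gaussian $\mu$.
\end{proposition}

The first line is the decoder error computed in the proof of~\eqref{eq:old}. The second line bounds the encoder error through a form of Zamir's Fisher information inequality~\cite{zamir}. Its integrand vanishes only when $\col(V)$ is invariant under $J_t$.

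\subsection{Achievability under Frozen Reuse}\label{sec:upper}

We next find the largest error compatible with given moments.

\begin{theorem}\label{thm:upper}
In the setting of Theorem~\ref{thm:lower}, let $\Psi:=\min\{\cG_\Sigma(aC),\cG_\Sigma(bI)\}-\cG_\Sigma(bC)$. Then $0\leqslant\Psi\leqslant b\Tr((I-C)\Sigma)$, and
\[
\cR_\star+\max\{\Psi-14\sqrt d,\,0\}\;\leqslant\;\sup_{\mu\in\cP(m,\Sigma)}(T-t_0)\cB_\star(V)\;\leqslant\;\cR_\star+\Psi .
\]
\end{theorem}

If $(V,A,m,\Sigma)$ is replaced by the direct sum of $n$ copies, then $\cR_\star$ and $\Psi$ are multiplied by $n$, while the gap is at most $14\sqrt{nd}$. The supremum per copy thus converges to $\cR_\star+\Psi$, for every geometry and covariance. The nearly extremal laws are random codebooks. Their information curves are well understood in coding theory; see, for example,~\cite{bustin}.

Since $b\leqslant1/(e^T-1)$ and $\nu\leqslant\sigma^2\kappa$, the theorem implies
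\begin{equation}\label{eq:simple}
(T-t_0)\cB_{\rm str}(V)\leqslant\frac{\E\|P_V^\perp Az\|^2}{e^{t_0}-1}+(D-k)\nu\leqslant\frac{\E\|P_V^\perp X_0\|^2}{e^{t_0}-1}.
\end{equation}
The factors $\tan^2\theta_j$ and the Lipschitz constants in~\cite[Proposition~3]{yuyu} are therefore not intrinsic to frozen reuse. A bound free of these factors can also be deduced from~\cite[Proposition~3.1]{luo}, by taking the law of $P_VX_0$ as both reference and estimate. It equals twice the last expression in~\eqref{eq:simple}.

\subsection{Curved Latent Spaces}\label{sec:curved}

Let the range of the frozen decoder be a nonempty closed set $\cM\subseteq\R^D$, and let the encoder be a Borel nearest-point map $\pi:\R^D\to\cM$. Define $\cB(\cM)$ as the infimum of $\mathcal L(s)$ over
\[
s(x,t)=\frac{\alpha(t)f\bigl(\pi(x/\alpha(t)),t\bigr)-x}{h(t)},\qquad f:\cM\times[t_0,T]\to\cM\ \text{measurable}.
\]
For $\cM=\col(V)$ this is $\cB_{\rm str}(V)$. Put $r(v):=\E\dist^2(Az+\sqrt v\,\xi,\cM)$.

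\begin{theorem}\label{thm:curved}
Suppose Assumption~\ref{asm} holds with $\sigma>0$. Write $u=e^t-1$ and $w=\sigma^2+u$. Then $r$ is smooth on $(0,\infty)$, and
\begin{align*}
\int_{t_0}^T\frac{\alpha^2}{h^2}\,r\Bigl(\frac{\sigma^4}{w}\Bigr)\rmd t
&\leqslant(T-t_0)\cB(\cM)+\cI_\mu(aI)-\cI_\mu(bI)\\
&\leqslant\int_{t_0}^T\frac{\alpha^2}{h^2}\Bigl[r(w)-2ur'(w)+\frac{Du^2}{w}\Bigr]\rmd t .
\end{align*}
The lower bound also holds with any measurable encoder in place of $\pi$. As $t_0\to0$ with the other quantities fixed,
\[
(T-t_0)\cB(\cM)=\frac{\E\dist^2(X_0,\cM)}{t_0}-r'(\sigma^2)\log\frac1{t_0}+O(1).
\]
\end{theorem}

The leading term is the reconstruction error. By the heat equation, $r'(\sigma^2)$ is half the mean distributional Laplacian of the squared distance, so curvature appears explicitly in the logarithmic term. This coefficient is $D-k$ for a $k$-dimensional subspace. For a $k$-sphere of radius $\varrho$ centered at the origin of $\col(U)$, where $U$ has $k+1\geqslant2$ orthonormal columns, it is $D-k\,\E[\varrho/\|U^\top X_0\|]$. The theorem also shows that retraining the encoder alone changes neither divergent term.

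\subsection{Mixed Source-target Training}\label{sec:mixed}

Let $p^{(1)},p^{(2)}$ satisfy Assumption~\ref{asm} with parameters $(A_i,d_i,\sigma_i)$, latent variables $z_i$, and endpoints $a_i,b_i$. Let $p^{\rm mix}=\omega_1p^{(1)}+\omega_2p^{(2)}$ be a mixture, and put $H(\omega):=-\sum_i\omega_i\log\omega_i\leqslant\log2$. Write $\cB_{\rm str}(U;p)$ for the structural risk of a projector $U$ under the data law $p$.

\begin{corollary}\label{cor:mixed}
For every $U\in\R^{D\times k}$ with orthonormal columns,
\[
\Bigl|\cB_{\rm str}(U;p^{\rm mix})-\sum_i\omega_i\cB_{\rm str}(U;p^{(i)})\Bigr|\leqslant\frac{2H(\omega)}{T-t_0}.
\]
If $U_k$ is an orthonormal basis of a top-$k$ eigenspace of $\Sigma_{\rm mix}:=\sum_i\omega_iA_i\E[z_iz_i^\top]A_i^\top$, then
\[
\cB_{\rm str}(U_k;p^{\rm mix})-\inf_U\cB_{\rm str}(U;p^{\rm mix})\leqslant\frac{2H(\omega)+\sum_i\omega_id_i\log(a_i/b_i)}{T-t_0}.
\]
\end{corollary}

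For the structural risk, the entropy of the mixture label thus replaces the posterior-compression term of~\cite[Theorem~7]{yuyu}. When both $\sigma_i$ are positive, the second bound stays finite as $t_0\to0$, although the risk itself has order $1/t_0$.

\section{Discussion}

For a linear frozen latent space, Theorem~\ref{thm:lower} cannot be improved without information about the target beyond its mean and covariance. The supremum is determined only up to the additive gap in Theorem~\ref{thm:upper}, and we do not know its exact value in a fixed dimension. In the curved case, the bounded remainder is not identified.

All our results concern oracle risks. The proof of Lemma~\ref{lem:exact} shows that the excess risk of a model in $\cS_{\rm str}(V)$ is exactly its $k$-dimensional score-matching risk for the law of $V^\top X_0$. Any statistical guarantee for that problem can therefore be added to our upper bound. We have not studied the cost of learning the latent space itself.

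\appendix
\section{Additional Definitions and Cited Results}

Let $z\sim\mu$ have a finite second moment. For $S\succeq0$, call $Y_S:=S^{1/2}z+\xi$ an \emph{observation at level $S$}, and put $M_\mu(S):=\E\Cov(z\mid Y_S)$. Both $M_\mu$ and $\cI_\mu$ are invariant under translations of $\mu$.

For any matrix $B$, the statistic $B^\top(Bz+\xi)$ is sufficient for $z$, and its law given $z$ is $\cN(B^\top Bz,B^\top B)$. Observing $Bz+\xi$ is therefore equivalent to an observation at level $B^\top B$. In particular, observations at levels $S$ and $S'$ with independent noises are jointly equivalent to one at level $S+S'$; see~\cite{rpd}.

We write $\Phi_C(z)$ for $\Phi_C(\mu)$, and $\Phi_C(z\mid Y)$ for the expectation of $\Phi_C$ at the conditional law of $z$ given $Y$. We also abbreviate $\Phi_C(\cN(0,\Gamma))$ to $\Phi_C(\Gamma)$. This is the logarithm in Theorem~\ref{thm:lower}.

We use three classical results.
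\begin{itemize}
\item \emph{Tweedie's formula.} If $Y=X+\sqrt v\,\xi$ with $v>0$ has density $q$, then $\nabla\log q(Y)=-\E[\xi\mid Y]/\sqrt v$.
\item \emph{The I--MMSE identity}~\cite[Theorem~2]{gsv}. If $\E\|X\|^2<\infty$ and $Y=\sqrt v\,X+\xi$, then $\frac{\rmd}{\rmd v}I(X;Y)=\frac12\E\|X-\E[X\mid Y]\|^2$.
\item \emph{The Kac--Bernstein theorem}~\cite{klr}. If real random variables $X,Y$ are independent and $X+Y,X-Y$ are also independent, then $X$ and $Y$ are Gaussian with the same variance, possibly zero.
\end{itemize}

\section{Proof of Auxiliary Lemmas}

The first lemma collects standard facts about Gaussian channels.

\begin{lemma}\label{lem:channel}
Let $\mu$ be a law on $\R^d$ with $\Cov(\mu)\preceq\Sigma$. Let $S,\Delta\succeq0$ and $c\geqslant1$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\cI_\mu(S+\Delta)-\cI_\mu(S)=\int_0^1\Tr(\Delta M_\mu(S+v\Delta))\,\rmd v$;
\item $0\leqslant\cI_\mu(S+\Delta)-\cI_\mu(S)\leqslant\cG_\Sigma(S+\Delta)-\cG_\Sigma(S)\leqslant\Tr(\Delta\Sigma)$;
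\item $\cI_\mu(cS)-\cI_\mu(S)\leqslant d\log c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The left side of (i) is $2I(z;Y_\Delta\mid Y_S)$, where the two noises are independent. Apply the I--MMSE identity to $\Delta^{1/2}z$ conditionally on $Y_S$, and take expectations.

For (ii), the estimator $\E z+G(Y_S-\E Y_S)$ has error covariance
\[
(I-GS^{1/2})\Cov(\mu)(I-GS^{1/2})^\top+GG^\top .
\]
This matrix dominates $M_\mu(S)$ and increases with $\Cov(\mu)$. Choosing the $G$ that is optimal for $\cN(0,\Sigma)$ gives $0\preceq M_\mu(S)\preceq M_{\cN(0,\Sigma)}(S)\preceq\Sigma$. Now use (i).

Finally, $\xi-\E[\xi\mid Y_S]=-S^{1/2}(z-\E[z\mid Y_S])$, so
\begin{equation}\label{eq:fisher}
\Tr(SM_\mu(S))=d-\E\|\E[\xi\mid Y_S]\|^2\leqslant d .
\end{equation}
By (i), the left side of (iii) is $\int_1^c\Tr(SM_\mu(vS))\,\rmd v\leqslant d\log c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
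Fix $t$, put $n=D-k$, and write $X_t=\alpha Az+\tilde h^{1/2}\xi$. Define
\[
Z:=V^\top X_t,\quad W:=V_\perp^\top X_t,\quad
\zeta_Z:=V^\top\nabla\log p_t(X_t),\quad \zeta_W:=V_\perp^\top\nabla\log p_t(X_t),
\]
and let $q_t$ be the density of $Z$. Tweedie's formula and the independence of $V_\perp^\top\xi$ from $(z,Z)$ give
\begin{equation}\label{eq:scores}
\E[\zeta_Z\mid Z]=\nabla\log q_t(Z),\qquad \E[\zeta_W\mid Z]=0,\qquad \E\langle LW+c,\zeta_W\rangle=-\Tr L .
\end{equation}
The squared error at time $t$ of a model in $\cS_{\rm aff}(V)$ is therefore
\begin{equation}\label{eq:split}
\E\|f(Z,t)-\nabla\log q_t(Z)\|^2+F_t+e_t,
\end{equation}
where
\[
F_t:=\E\|\nabla\log p_t(X_t)\|^2-\E\|\nabla\log q_t(Z)\|^2,\qquad e_t:=\E\|L_tW+c_t\|^2+2\Tr L_t .
\]
In both classes, the first term of~\eqref{eq:split} vanishes for a jointly measurable choice of $f$.

The vectors $X_t$ and $Z$ are equivalent to observations at levels $\lambda I$ and $\lambda C$. Tweedie's formula and the computation in~\eqref{eq:fisher}, carried out in dimensions $D$ and $k$, yield
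\[
F_t=\frac n{\tilde h}-\frac{\alpha^2}{\tilde h^2}\bigl[\Tr M_\mu(\lambda I)-\Tr(CM_\mu(\lambda C))\bigr].
\]
Since $\lambda'=-\alpha^2/\tilde h^2$, Lemma~\ref{lem:channel}(i) gives $\int_{t_0}^TF_t\,\rmd t=\int_{t_0}^T(n/\tilde h)\,\rmd t-\Phi_C(\mu)$. It remains to integrate $n/\tilde h+e_t$.

For $\cS_{\rm str}$, we have $L_t=-I/h$, $c_t=0$ and $\E\|W\|^2=\alpha^2\Tr((I-C)(\Sigma+mm^\top))+n\tilde h$. Thus
\[
\frac n{\tilde h}+e_t=\frac{\alpha^2}{h^2}\Tr\bigl((I-C)(\Sigma+mm^\top)\bigr)+n\frac{(\tilde h-h)^2}{h^2\tilde h},
\]
which integrates to $\cR_{\rm str}$.

For $\cS_{\rm aff}$, the minimum of $e_t$ is $-\Tr(\Cov(W)^{-1})$, attained at $L_t=-\Cov(W)^{-1}$ and $c_t=-L_t\E W$. Let $\beta_1,\dots,\beta_n$ be the eigenvalues of $V_\perp^\top A\Sigma A^\top V_\perp$. At the minimum,
\[
\frac n{\tilde h}+e_t=\frac{\alpha^2}{\tilde h^2}\sum_i\frac{\beta_i}{1+\lambda\beta_i}.
\]
This integrates to $\sum_i\log\frac{1+a\beta_i}{1+b\beta_i}$, which equals $\cR_{\rm aff}$ because $A^\top V_\perp V_\perp^\top A=I-C$.
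\end{proof}

The next lemma shows that covariance carried by a rare event has little effect on the information.

\begin{lemma}\label{lem:topup}
Let $\mu$ have mean $m$ and covariance $\Gamma\preceq\Sigma$. For $\delta\in(0,1)$, put
\[
\mu_\delta:=(1-\delta)\mu+\delta\,\cN(m,\Gamma_\delta),\qquad \Gamma_\delta:=\Gamma+(\Sigma-\Gamma)/\delta .
\]
Then $\mu_\delta\in\cP(m,\Sigma)$, and $\Phi_C(\mu_\delta)\to\Phi_C(\mu)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
The moments follow by direct computation. Let $\ell$ be the mixture label. Since $\ell\to z\to Y_S$ is a Markov chain,
\begin{equation}\label{eq:label}
\cI_{\mu_\delta}(S)=(1-\delta)\cI_\mu(S)+\delta\,\cG_{\Gamma_\delta}(S)+2I(\ell;Y_S).
\end{equation}
The second term is $O(\delta\log(1/\delta))$. The third is at most twice the entropy of $\ell$, which tends to zero.
\end{proof}

\begin{lemma}[Subadditivity]\label{lem:subadd}
Let $z=(z_1,z_2)$ have a finite second moment, and let $0\preceq C_i\preceq I$. Put $Y_1=\sqrt a\,z_1+\xi_1$ and $Y_2=\sqrt b\,z_2+\xi_2$. Then
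\begin{equation}\label{eq:subadd}
\Phi_{C_1\oplus C_2}(z)\leqslant\Phi_{C_1}(z_1\mid Y_2)+\Phi_{C_2}(z_2\mid Y_1).
\end{equation}
If $C_1\succ0$, $C_2\prec I$ and equality holds, then $z_1$ and $z_2$ are independent.
\end{lemma}

\begin{proof}
Write $[S_1,S_2]$ for $\cI_\mu(S_1\oplus S_2)$, where $\mu$ is the law of $z$. Let $Y$ be an observation of $z$ at level $S_1\oplus S_2$. For $S_i'\succeq S_i$, let $O_i$ be an observation of $z_i$ at level $S_i'-S_i$, with all noises independent. Since $O_1$ and $O_2$ are independent given $(z,Y)$,
\begin{equation}\label{eq:submod}
\begin{aligned}
&[S_1',S_2]+[S_1,S_2']-[S_1,S_2]-[S_1',S_2']\\
&\qquad=2\bigl(I(z;O_1\mid Y)+I(z;O_2\mid Y)-I(z;O_1,O_2\mid Y)\bigr)=2I(O_1;O_2\mid Y)\geqslant0 .
\end{aligned}
\end{equation}
By the chain rule and the definition of $\Phi$,
\begin{align*}
\Phi_{C_1}(z_1\mid Y_2)&=[aI,bI]-[aC_1,bI]-[bI,bI]+[bC_1,bI],\\
\Phi_{C_2}(z_2\mid Y_1)&=[aI,aI]-[aI,aC_2]-[aI,bI]+[aI,bC_2],\\
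\Phi_{C_1\oplus C_2}(z)&=[aI,aI]-[aC_1,aC_2]-[bI,bI]+[bC_1,bC_2].
\end{align*}
Hence the right side of~\eqref{eq:subadd} exceeds the left side by $\delta_1+\delta_2$, where
\begin{align*}
\delta_1&:=[aC_1,bC_2]+[bC_1,bI]-[bC_1,bC_2]-[aC_1,bI],\\
\delta_2&:=[aI,bC_2]+[aC_1,aC_2]-[aC_1,bC_2]-[aI,aC_2].
\end{align*}
Both have the form~\eqref{eq:submod}, so both are nonnegative.

In the case of equality, $\delta_1=0$. The corresponding $O_1$ and $O_2$ are then independent given $Y$, and their levels $(a-b)C_1$ and $b(I-C_2)$ are invertible. Gaussian characteristic functions do not vanish, so the conditional characteristic function of $(z_1,z_2)$ given $Y$ factorizes. Thus the posterior given $Y=y$ is a product measure for almost every $y$. Fix such a $y$. The level of $Y$ is block diagonal, so its likelihood is a product of positive functions of $z_1$ and of $z_2$. Dividing the posterior by this likelihood shows that $\mu$ is a product measure.
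\end{proof}

\section{Proof of Main Results}

\subsection{Proof of Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove the extremal inequality
\begin{equation}\label{eq:extremal}
\Phi_C(\mu)\leqslant\max_{0\preceq\Gamma\preceq\Sigma}\Phi_C(\Gamma)\qquad\text{whenever }\Cov(\mu)\preceq\Sigma .
\end{equation}
Together with Lemma~\ref{lem:exact}, it gives the lower bound. Applying Lemma~\ref{lem:topup} to $\cN(m,\Gamma)$, for a maximizer $\Gamma$, then shows that this bound is the infimum. Steps~3 and~4 follow the method of~\cite{gn}.

\textbf{Step 1: Reduction to $0\prec C\prec I$.}
For $S,S'\succeq0$, we have $S'\preceq S+\|S-S'\|_{\rm op}I$. Lemma~\ref{lem:channel}(ii) and symmetry give $|\cI_\mu(S)-\cI_\mu(S')|\leqslant\|S-S'\|_{\rm op}\Tr\Sigma$ for every law with covariance at most $\Sigma$. Both sides of~\eqref{eq:extremal} are therefore continuous in $C$, and we may assume $0\prec C\prec I$.

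\textbf{Step 2: Weak continuity.}
Let $\cP$ be the Polish space of all laws on $\R^d$ with the weak topology, and let $\varphi$ be the standard Gaussian density. For $\mu\in\cP$ and $S\succeq0$, define
\[
q(y):=\int\varphi(y-S^{1/2}z)\,\mu(\rmd z),\qquad
\bar q(y):=\int\|y-S^{1/2}z\|^2\varphi(y-S^{1/2}z)\,\mu(\rmd z),
\]
and $\cJ_\mu(S):=\int\|\nabla q\|^2/q$. For each $y$, the quantities $q(y)>0$, $\nabla q(y)$ and $\bar q(y)$ are integrals of bounded continuous functions, so they are continuous in $\mu$. Cauchy--Schwarz gives $\|\nabla q\|^2/q\leqslant\bar q$, and $\int\bar q=d$ for every $\mu$. By the generalized dominated convergence theorem, $\mu\mapsto\cJ_\mu(S)\in[0,d]$ is continuous.

If $\mu$ has a finite second moment, Lemma~\ref{lem:channel}(i), \eqref{eq:fisher} and Tweedie's formula give
\[
\Phi_C(\mu)=\int_b^a\bigl[\cJ_\mu(vC)-\cJ_\mu(vI)\bigr]\frac{\rmd v}{v}.
\]
This formula extends $\Phi_C$ to a bounded continuous function on $\cP$.

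\textbf{Step 3: A maximizing random law.}
Let $\mathcal Q$ be the set of Borel probability measures $\Pi$ on $\cP$ such that
\[
\iint\langle x,z\rangle^2\,\mu(\rmd z)\,\Pi(\rmd\mu)\leqslant x^\top\Sigma x\qquad\text{for all }x\in\R^d .
\]
The inner integral is nonnegative and lower semicontinuous in $\mu$, so $\mathcal Q$ is weakly closed. The set $\{\mu:\int\|z\|^2\,\rmd\mu\leqslant R\}$ is compact in $\cP$, and each $\Pi\in\mathcal Q$ gives it mass at least $1-\Tr\Sigma/R$. By Prokhorov's theorem, $\mathcal Q$ is compact. Hence $\int\Phi_C\,\rmd\Pi$ attains its maximum $\Phi^*$ at some $\Pi^*\in\mathcal Q$.

Centering a law does not change $\Phi_C$. Consequently, for any random vector $z'$ and any random element $Y'$ of a Polish space,
\begin{equation}\label{eq:cond}
\Cov(z')\preceq\Sigma\quad\Longrightarrow\quad\Phi_C(z'\mid Y')\leqslant\Phi^* .
\end{equation}
Indeed, the centered conditional laws have average second moment $\E\Cov(z'\mid Y')\preceq\Sigma$. Taking $Y'$ constant shows that the left side of~\eqref{eq:extremal} is at most $\Phi^*$.

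\textbf{Step 4: Doubling.}
Let $(\mu_1,z_1)$ and $(\mu_2,z_2)$ be independent pairs with $\mu_i\sim\Pi^*$ and $z_i\mid\mu_i\sim\mu_i$. Put
\[
\Omega:=(\mu_1,\mu_2),\qquad z_\pm:=\frac{z_1\pm z_2}{\sqrt2},\qquad Y_+:=\sqrt a\,z_++\xi_+,\qquad Y_-:=\sqrt b\,z_-+\xi_- ,
\]
where the noises are independent of everything else. Then $\Cov(z_\pm)=\Cov(z_1)\preceq\Sigma$. The map $(z_1,z_2)\mapsto(z_+,z_-)$ is orthogonal and commutes with every matrix $S\oplus S$, so it preserves $\Phi_{C\oplus C}$. Mutual information is additive over independent blocks. Using Lemma~\ref{lem:subadd} conditionally on $\Omega$, and then~\eqref{eq:cond}, we obtain
\[
2\Phi^*=\Phi_{C\oplus C}\bigl((z_+,z_-)\mid\Omega\bigr)
\leqslant\Phi_C(z_+\mid\Omega,Y_-)+\Phi_C(z_-\mid\Omega,Y_+)\leqslant2\Phi^* .
\]
Thus equality holds in~\eqref{eq:subadd} for almost every value of $\Omega$, and $z_+,z_-$ are independent given $\Omega$.

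For each such value, apply the Kac--Bernstein theorem to $\langle x,z_1\rangle$ and $\langle x,z_2\rangle$ for every $x\in\R^d$. It shows that $\mu_1$ and $\mu_2$ are Gaussian with equal covariances. These covariances are independent and almost surely equal, so they equal a constant matrix $\Gamma$. Since $\Pi^*\in\mathcal Q$, we have $\Gamma\preceq\Sigma$. Hence $\Phi^*=\Phi_C(\Gamma)$, which proves~\eqref{eq:extremal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:angles}]
Write $c_j=\cos\theta_j$. For a scalar Gaussian law of variance $v$, the functional $\Phi_{c_j^2}$ equals
\[
\phi_j(v):=\log\frac{(1+av)(1+bc_j^2v)}{(1+ac_j^2v)(1+bv)}
=\log\left(1+\frac{(a-b)\,v\sin^2\theta_j}{(1+ac_j^2v)(1+bv)}\right).
\]
If $\theta_j=0$, then $\phi_j=0$. Otherwise, the identity
\[
\frac{(1+ac_j^2v)(1+bv)}{v}=\frac1v+ac_j^2+b+abc_j^2v
\]
shows that $\phi_j$ increases strictly up to $1/(\sqrt{ab}\,c_j)$ and decreases strictly afterwards. Its unique maximizer on $[0,\Sigma_{jj}]$ is then $v_j$.

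Let $z\sim\cN(0,\Gamma)$ with $\Gamma\preceq\Sigma$, and split off its first coordinate using Lemma~\ref{lem:subadd}. Both conditional laws are Gaussian, with nonrandom covariances bounded by the corresponding diagonal blocks of $\Gamma$. Induction on $d$ gives $\Phi_C(\Gamma)\leqslant\sum_j\phi_j(v_j)$, and Theorem~\ref{thm:lower} yields~\eqref{eq:angles}.

If $\Sigma$ is diagonal, then $\Gamma=\operatorname{diag}(v_j)$ is feasible and attains this bound. Moreover, $\Phi_C(\Sigma)=\sum_j\phi_j(\Sigma_{jj})$. This is maximal exactly when $v_j=\Sigma_{jj}$ for every $j$ with $\theta_j>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
In the notation of the proof of Lemma~\ref{lem:exact}, the optimal error at time $t$ is
\[
\E\|\zeta_W+W/h\|^2+\E\|\eta\|^2,\qquad \eta:=\zeta_Z-\E[\zeta_Z\mid Z].
\]
We compute the first term as in~\cite{yuyu}. The vector $P_A^\perp X_t\sim\cN(0,\tilde hP_A^\perp)$ is independent of $A^\top X_t$. Hence $h\nabla\log p_t(x)+x=Ag(A^\top x,t)+(\alpha^2\sigma^2/\tilde h)P_A^\perp x$, and
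\[
h^2\,\E\|\zeta_W+W/h\|^2=\Tr((I-C)M_g(t))+\frac{\sigma^4\alpha^4}{\tilde h}\Tr(P_V^\perp P_A^\perp).
\]
Here $\Tr(P_V^\perp P_A^\perp)=D-k-\Tr(I-C)$.

For the second term, put $J_{ZW}:=V^\top J_tV_\perp$ and $J_{WW}:=V_\perp^\top J_tV_\perp$. The last identity in~\eqref{eq:scores} gives $\E[\zeta_WW^\top]=-I$, so $J_{WW}\succ0$. The middle identity gives $\E[\eta\zeta_W^\top]=J_{ZW}$. Therefore
\[
\E\|\eta\|^2=\|J_{WW}^{-1/2}J_{ZW}^\top\|_F^2+\E\|\eta-J_{ZW}J_{WW}^{-1}\zeta_W\|^2 .
\]
Dropping the last term and integrating proves the inequality. It implies~\eqref{eq:old} because $\Tr((I-C)M_g)\geqslant\lambda_{\min}(M_g)\Tr(I-C)$.

If $\mu$ is Gaussian, then $\nabla\log p_t(x)=-J_t(x-\E X_t)$, so $\zeta_Z-J_{ZW}J_{WW}^{-1}\zeta_W$ is a function of $Z$. By~\eqref{eq:scores}, it equals $\E[\zeta_Z\mid Z]$. The dropped term then vanishes.
\end{proof}

\subsection{Proof of Section~\ref{sec:upper}}

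\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: The upper bound.}
The bounds on $\Psi$ follow from Lemma~\ref{lem:channel}(ii). The same lemma shows that $\cI_\mu(aI)$ dominates both $\cI_\mu(aC)$ and $\cI_\mu(bI)$, and hence that
\[
-\Phi_C(\mu)\leqslant\min\bigl\{\cI_\mu(aC)-\cI_\mu(bC),\ \cI_\mu(bI)-\cI_\mu(bC)\bigr\}\leqslant\Psi .
\]
Lemma~\ref{lem:exact} gives the upper bound.

For the other inequality, Lemma~\ref{lem:topup} and translation invariance allow us to use any law with covariance at most $\Sigma$. A point mass has $\Phi_C=0$. It remains to find such a law with $-\Phi_C\geqslant\Psi-14\sqrt d$.

\textbf{Step 2: A random codebook.}
We use Shannon's random coding argument. Put
\[
\rho:=\min\{\cG_\Sigma(aC),\cG_\Sigma(bI)\},\qquad K:=\lceil d^2(d+1)e^{\rho/2}\rceil\leqslant4d^3e^{\rho/2}.
\]
Draw independent $x_1,\dots,x_K\sim\cN(0,I_d)$, and let $\hat\mu$ be the empirical law of the points $\Sigma^{1/2}x_l$.

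Fix $S\in\{aC,bI\}$. Put $B=S^{1/2}\Sigma^{1/2}$ and $Y=Bx_1+\xi$. Let $q$ be the density of $\cN(0,I+BB^\top)$, and set $\iota:=\log(\varphi(\xi)/q(Y))$. Symmetry and Jensen's inequality over $x_2,\dots,x_K$ give
\[
\tfrac12\E\,\cI_{\hat\mu}(S)=\E\log\frac{\varphi(\xi)}{K^{-1}\sum_l\varphi(Y-Bx_l)}
\geqslant-\E\log\bigl(K^{-1}+e^{-\iota}\bigr)\geqslant\E\min\{\log K,\iota\}-\log2 .
\]
In an eigenbasis of $BB^\top$, with eigenvalues $\beta_j$,
\[
2\iota=\cG_\Sigma(S)+\sum_{j=1}^d\Bigl(\frac{Y_j^2}{1+\beta_j}-\xi_j^2\Bigr).
\]
The summands are independent and centered, with variances $4\beta_j/(1+\beta_j)\leqslant4$. Hence $\E\iota=\cG_\Sigma(S)/2$ and $\E(\E\iota-\iota)_+=\frac12\E|\iota-\E\iota|\leqslant\frac12\sqrt d$. Both $\log K$ and $\E\iota$ are at least $\rho/2$, so
\[
\E\,\cI_{\hat\mu}(S)\geqslant\rho-\sqrt d-2\log2 .
\]

\textbf{Step 3: The covariance constraint.}
Let $\varepsilon:=\|K^{-1}\sum_lx_lx_l^\top-I\|_F$. Then $\E\varepsilon^2=d(d+1)/K\leqslant1/d$. Let $\mu'$ be the image of $\hat\mu$ under multiplication by $(1+\varepsilon)^{-1/2}$. It satisfies $\Cov(\mu')\preceq\Sigma$. By Lemma~\ref{lem:channel}(iii),
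\[
\cI_{\mu'}(S)=\cI_{\hat\mu}\bigl(S/(1+\varepsilon)\bigr)\geqslant\cI_{\hat\mu}(S)-d\varepsilon .
\]
Thus $\E\,\cI_{\mu'}(S)\geqslant\rho-2\sqrt d-2\log2$ for $S\in\{aC,bI\}$.

Since $\mu'$ has at most $K$ atoms, $\cI_{\mu'}(aI)\leqslant2\log K\leqslant\rho+2\log(4d^3)$. Lemma~\ref{lem:channel}(ii) gives $\cI_{\mu'}(bC)\leqslant\cG_\Sigma(bC)$. Combining the four bounds and using $\log d\leqslant(2/e)\sqrt d$, we get
\[
\E[-\Phi_C(\mu')]\geqslant\Psi-4\sqrt d-8\log2-6\log d>\Psi-14\sqrt d .
\]
Some realization of the codebook therefore gives the required law.
\end{proof}

\subsection{Proof of Section~\ref{sec:curved}}

\begin{proof}[Proof of Theorem~\ref{thm:curved}]
Fix $t$, write $Y:=X_t/\alpha=Az+\sqrt w\,\xi$, and define
\[
\tilde X:=Y-\frac u{\sqrt w}\,\xi=Az+\frac{\sigma^2}{\sqrt w}\,\xi .
\]
Since $h=\alpha^2u$, Tweedie's formula gives $\nabla\log p_t(X_t)=(\alpha\E[\tilde X\mid Y]-X_t)/h$. For any encoder, the model has the form $s(X_t,t)=(\alpha\hat x-X_t)/h$, where $\hat x\in\cM$ is a function of $Y$. Also $\tilde X-\E[\tilde X\mid Y]=(u/w)A(z-\E[z\mid Y])$ and $u/w=h/\tilde h$. Orthogonality of conditional expectation yields
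\begin{equation}\label{eq:curved}
\E\|s(X_t,t)-\nabla\log p_t(X_t)\|^2=\frac{\alpha^2}{h^2}\E\|\hat x-\tilde X\|^2-\frac{\alpha^2}{\tilde h^2}\Tr M_\mu(\lambda I).
\end{equation}
By Lemma~\ref{lem:channel}(i), the subtracted term integrates to $\cI_\mu(aI)-\cI_\mu(bI)$. The lower bound follows from $\E\|\hat x-\tilde X\|^2\geqslant\E\dist^2(\tilde X,\cM)=r(\sigma^4/w)$.

The function $y\mapsto\E\dist^2(Az+y,\cM)$ has at most quadratic growth, and $r(v)$ is its integral against $\cN(0,vI)$. Hence $r$ is smooth for $v>0$.

The squared distance is locally Lipschitz, so it is differentiable almost everywhere. At a point $x$ of differentiability, its gradient is $2(x-\pi(x))$, because $\|\cdot-\pi(x)\|^2$ is a majorant that touches it at $x$. Since $Y$ has a density, we may differentiate under the expectation to obtain
\[
r'(w)=w^{-1/2}\,\E\langle Y-\pi(Y),\xi\rangle .
\]
Here the difference quotients are dominated, locally in $w$, by a multiple of $\|\xi\|(1+\|z\|+\|\xi\|)$. For the admissible choice $\hat x=\pi(Y)$, expanding the square gives
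\[
\E\|\hat x-\tilde X\|^2=\E\bigl\|Y-\pi(Y)-u\xi/\sqrt w\bigr\|^2=r(w)-2ur'(w)+Du^2/w .
\]
Substituting in~\eqref{eq:curved} proves the upper bound.

For $t\in(0,T]$, both $w$ and $\sigma^4/w=\sigma^2-u+O(u^2)$ stay in a compact subset of $(0,\infty)$. By Taylor's theorem, both $r(\sigma^4/w)$ and the last display equal $r(\sigma^2)-ur'(\sigma^2)+O(u^2)$. Now integrate against $(\alpha^2/h^2)\,\rmd t=u^{-2}\,\rmd u$. The expansion follows from $1/(e^{t_0}-1)=1/t_0+O(1)$ and $0\leqslant\cI_\mu(aI)-\cI_\mu(bI)\leqslant\cG_\Sigma(\sigma^{-2}I)$.
\end{proof}

\subsection{Proof of Section~\ref{sec:mixed}}

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
Apply Lemma~\ref{lem:exact} to $p^{\rm mix}$, $p^{(1)}$ and $p^{(2)}$, representing each with $A=I_D$ and $\sigma=0$. Let $a,b$ be the endpoints for $\sigma=0$. Then $C=P_U$, and $\cR_{\rm str}=\kappa\E\|P_U^\perp X_0\|^2$ is linear in the data law.

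Let $\ell$ be the mixture label and put $\chi(S):=2I(\ell;S^{1/2}X_0+\xi)$. This function is nondecreasing in $S$ and takes values in $[0,2H(\omega)]$. The chain rule used in~\eqref{eq:label} gives
\[
(T-t_0)\Bigl(\cB_{\rm str}(U;p^{\rm mix})-\sum_i\omega_i\cB_{\rm str}(U;p^{(i)})\Bigr)
=\bigl[\chi(aP_U)-\chi(bP_U)\bigr]-\bigl[\chi(aI)-\chi(bI)\bigr].
\]
Each bracket lies in $[0,2H(\omega)]$, which proves the first claim.

Next apply Lemma~\ref{lem:exact} to each component in its original representation. Let $\mu_i$ be the law of $z_i$ and $C_i=A_i^\top P_UA_i$. Up to a constant that does not depend on $U$, the quantity $(T-t_0)\cB_{\rm str}(U;p^{\rm mix})$ equals
\[
\kappa\Tr(P_U^\perp\Sigma_{\rm mix})+\bigl[\chi(aP_U)-\chi(bP_U)\bigr]+\sum_i\omega_i\bigl[\cI_{\mu_i}(a_iC_i)-\cI_{\mu_i}(b_iC_i)\bigr].
\]
The first term is minimized by $U_k$. By Lemma~\ref{lem:channel}(ii) and (iii), the remaining terms have a sum between $0$ and $2H(\omega)+\sum_i\omega_id_i\log(a_i/b_i)$. This proves the second claim.
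\end{proof}

\end{document}
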